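\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{Theo}{Theorem}[section]
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Coro}[Theo]{Corollary}
\newtheorem{Rema}[Theo]{Remark}

\def\NN{{\mathbb N}}
\def\ZZ{{\mathbb Z}}
\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\dt{{\mathrm d}}
\def\ee{{\mathrm e}}
\def\ii{{\mathrm i}}
\def\cB{{\mathcal B}}
\def\cC{{\mathcal C}}
\def\cT{{\mathcal T}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{No checkable criterion characterizes the ergodicity of generalized Zig-Zag processes in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider generalized Zig-Zag processes in $\RR^d$ with a uniform jump kernel and a jump rate $\psi(v\cdot P(x)/|P(x)|)$, where $\psi$ is positive, non-decreasing and not constant on $(-1,1)$, and $P$ is a homogeneous polynomial vector field. For each such $\psi$ and each $d\geq 27$, we construct a one-parameter family of fields of fixed degree in which every computable sequence of signs can be encoded. The process is ergodic if the sequence is eventually negative, transient if it is eventually positive, and null recurrent otherwise. Consequently, no class of algorithmically checkable certificates, Lyapunov functions included, characterizes any of these three properties or their negations. For the usual sign response with a rational sensitivity, ergodicity and transience are $\Sigma^0_2$-complete and null recurrence is $\Pi^0_2$-complete. The phenomenon is caused by the noise: the averaged differential equation is unstable for every value of the parameter.
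\end{abstract}

\noindent\textbf{MSC Classification 2020:} 60J25, 60J05, 03D35, 34C37.

\tableofcontents

\section{Introduction}

A swimming bacterium moves along straight lines and changes its velocity at random times. Its position and velocity form a piecewise-deterministic Markov process (\cite{Dav}) $(X_t,V_t)_{t\geq0}$ on $\RR^d\times\cB(1)$, where $\cB(R)$ is the closed centred ball of radius $R$. The generator is
\begin{equation}\label{gen}
\mathcal L u(x,v)=v\cdot\nabla_x u(x,v)+\lambda(x,v)\int_{\cB(1)}\big(u(x,v')-u(x,v)\big)\,Q(x,v,\dt v').
\end{equation}
Following F\'etique (\cite{Fet}), we call it a generalized Zig-Zag process. The basic problem is to tell, from $\lambda$ and $Q$, whether the bacterium stays confined and its law converges. Two sufficient conditions are proposed in \cite{Fet}, one in every dimension and one in dimension $1$, and that paper ends by observing that neither contains the other. We ask whether some criterion could cover all the ergodic cases.

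Many other sufficient conditions are known. We refer to \cite{FGM12,FGM16,CRS} in dimension $1$, to \cite{MW,EY1,EY2} for chemotaxis in higher dimension, and to \cite{BRZ,DGM} for the related sampling algorithms. Most of the results in higher dimension rest on a Lyapunov function. In the abstract, this method is complete, since a mean hitting time is itself a Lyapunov function (\cite{MT}). In practice, one needs a function with a finite description, for which the drift inequality can be checked. We prove that, in this sense, neither this method nor any other is complete in high dimension.

Let us recall the closest negative results. Gamarnik (\cite{Gam02}) showed that positive recurrence of constrained random walks in an orthant is undecidable, by letting a walk with deterministic transitions run a counter machine; see also \cite{Gam07}. Recently, Korda (\cite{Kor}) proved the undecidability of Lyapunov stability for homogeneous polynomial vector fields, and Shevchenko, Liu and Liu (\cite{SLL}) that of their global asymptotic stability.

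Our theorem differs from these in two ways. First, undecidability alone does not exclude a complete criterion of Lyapunov type. For instance, every asymptotically stable homogeneous polynomial field has a rational Lyapunov function (\cite{AE}). We exclude such criteria by reaching the second level of the arithmetical hierarchy. Second, our processes are random in all directions and at all points. On compact spaces such noise tends to restore computability (\cite{BGR}). Here it is the source of the difficulty, and the deterministic stability problem has the same answer for all our examples.

\subsection*{Framework}

Let $\mu$ be the uniform law on $\cB(1)$. A field $P:\RR^d\to\RR^d$ is \emph{admissible} if its components are homogeneous polynomials of the same degree and if it vanishes only at $0$. We then put $e(x)=P(x)/|P(x)|$ and $e(0)=0$. Our assumptions are:
\begin{itemize}
\item[$(\mathcal H_1)$:] $Q(x,v,\cdot)=\mu$ for all $(x,v)$;
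\item[$(\mathcal H_2)$:] $\lambda(x,v)=\psi(v\cdot e(x))$, where $P$ is admissible and $\psi:[-1,1]\to(0,\infty)$ is non-decreasing and not constant on $(-1,1)$.
\end{itemize}
Thus the bacterium tumbles more often when it moves along $P(x)$, and the rate lies between $\lambda_{\min}=\psi(-1)$ and $\lambda_{\max}=\psi(1)$. The model of \cite{CRS,MW} corresponds to $P(x)=x$ and $\psi=1+\chi\sgn$, with $0<\chi<1$.

The process is \emph{ergodic} if, from every initial state, its law converges in total variation to one and the same probability measure. It is \emph{null recurrent} if it is Harris recurrent and has no invariant probability measure. It is \emph{transient} if $|X_t|\to\infty$ almost surely from every initial state.

\begin{Theo}\label{main}
Let $d\geq27$ and let $\psi$ be as in $(\mathcal H_2)$. There is a family of admissible fields
\[P_a=P^{(0)}+aP^{(1)}+a^2P^{(2)},\qquad a\in[0,1],\]
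where the $P^{(k)}$ have rational coefficients and a common degree, and there is an algorithm which associates with every program $q$ an interval $I_q\subset(0,1)$ with distinct rational endpoints, such that the following holds. If $q$ computes an infinite sequence $\omega\in\{-1,1\}^\NN$ and if $a\in I_q$, then the process defined by $(\mathcal H_1)$ and $(\mathcal H_2)$ with $P=P_a$ is
\begin{enumerate}
\item ergodic if $\omega_j=-1$ for all large $j$;
\item transient if $\omega_j=1$ for all large $j$;
\item null recurrent otherwise.
\end{enumerate}
Moreover, for every $a\in[0,1]$, the origin is unstable for the equation $\dot x=-P_a(x)$.
\end{Theo}

A \emph{checkable criterion} for a property is an algorithm which accepts or rejects pairs made of a rational $a\in[0,1]$ and a finite word, the certificate, and which accepts only if the process with parameter $a$ has the property. The certificate may be a semi-algebraic Lyapunov function, or any proof in a fixed sound formal system. The criterion is \emph{complete} if every rational $a$ with the property has an accepted certificate.

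Recall (\cite{Soa}) that a set is $\Sigma^0_2$ if it is defined by a formula $\exists m\,\forall n\,(\ldots)$ with a decidable condition inside, and $\Pi^0_2$ if its complement is $\Sigma^0_2$. It is hard for a class if every set of the class computably reduces to it, and complete if it also belongs to the class.

\begin{Coro}\label{coro}
In the setting of Theorem \ref{main}, let $\mathsf E$, $\mathsf N$ and $\mathsf T$ be the sets of rational $a\in[0,1]$ for which the process is ergodic, null recurrent and transient.
\begin{enumerate}
\item The sets $\mathsf E$ and $\mathsf T$ are $\Sigma_2^0$-hard and $\mathsf N$ is $\Pi_2^0$-hard. Hence none of these sets, and none of their complements, has a complete checkable criterion. None is decidable, even with an oracle for the halting problem.
\item If $\psi=1+\chi\sgn$ with a rational $\chi\in(0,1)$, then $\mathsf E$ and $\mathsf T$ are $\Sigma^0_2$-complete and $\mathsf N$ is $\Pi^0_2$-complete.
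\end{enumerate}
\end{Coro}

\begin{Rema}
The sensitivity $\chi$ may be arbitrarily small. The dimension $27$ is not optimized, the degree is not explicit, and we do not claim that $P_a$ is a gradient. The results concern ergodicity without a rate. They say nothing about criteria for exponential ergodicity.
\end{Rema}

The idea of the proof is the following. The rate depends on $x$ only through $x/|x|$, but the particle can still measure $r=|x|$, because its direction is subject to a noise of size $r^{-1/2}$. We make the direction follow an attracting cycle through four saddles. It then spends a time of order $\log r$ near each of them, as is classical for noisy heteroclinic cycles (\cite{Kif,SH,Bak}). At the first saddle a computation is reset. At the third it runs, and its output gives the sign of the radial drift. In this way the drift at distance $r$ becomes the output of a program after about $\log r$ steps.

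Section \ref{sec:prel} contains general facts on the process. We construct the fields $P_a$ in Section \ref{sec:constr} and study the process in Section \ref{sec:main}. Section \ref{sec:comp} proves the last assertion of Theorem \ref{main}.

\section{Preliminaries}\label{sec:prel}

\subsection{Description of the process}

By $(\mathcal H_1)$, the positions at the successive jump times form a Markov chain $(Y_k)_{k\geq 0}$ on $\RR^d$. We write $\PP_x$ for its law when $Y_0=x$. Its first increment is $\xi=\tau v$, where $v$ has law $\mu$ and
\[\PP_x(\tau>t\mid v)=\exp\Big(-\int_0^t\lambda(x+sv,v)\,\dt s\Big).\]

\begin{Prop}\label{step}
There are $c_0,c_1,C_1>0$, depending only on $d$ and $\psi$, and a constant $C$, depending also on $P$, such that:
\begin{enumerate}
\item $\PP_x(|\xi|>t)\leq\ee^{-\lambda_{\min}t}$;
\item under $\PP_x$, the increment $\xi$ has a density, which is at least $c_1\ee^{-C_1|\xi|}$;
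\item $|\EE_x\xi+c_0e(x)|\leq C/|x|$ for $x\neq0$.
\end{enumerate}
\end{Prop}

\begin{proof}
The first point is clear. The pair $(v,\tau)$ has a density with respect to $\mu\otimes\dt t$, which is at least $\lambda_{\min}\ee^{-\lambda_{\max}t}$. So $\xi$ has a density, bounded below by a constant times $\int_{|\xi|}^\infty t^{-d}\ee^{-\lambda_{\max}t}\dt t$. This gives the second point.

If the rate were frozen at $\lambda(x,v)$, the mean increment would be
\[\int\frac{v\,\mu(\dt v)}{\psi(v\cdot e(x))}=-c_0e(x),\qquad c_0=\int_{v_1>0}v_1\Big(\frac1{\psi(-v_1)}-\frac1{\psi(v_1)}\Big)\mu(\dt v)>0.\]
By homogeneity, $|e(x+sv)-e(x)|\leq u:=Cs/|x|$. Extending $\psi$ by constants, we get
\[|\lambda(x+sv,v)-\lambda(x,v)|\leq\psi(v\cdot e(x)+u)-\psi(v\cdot e(x)-u).\]
The $\mu$-integral of the right side is $O(u)$, because $\psi$ is monotone and $v\cdot e(x)$ has a bounded density. Since $\EE_x\xi=\int v\int_0^\infty\PP_x(\tau>t\mid v)\,\dt t\,\mu(\dt v)$, freezing the rate causes an error of at most $C|x|^{-1}\int_0^\infty t^2\ee^{-\lambda_{\min}t}\dt t$.
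\end{proof}

\subsection{About ergodicity}

Put $S_R=\inf\{k\geq1:|Y_k|\leq R\}$ and $\beta_n=\PP_0(|Y_n|\leq1)$.

\begin{Prop}\label{class}
The process is either ergodic, null recurrent or transient. Moreover:
\begin{enumerate}
\item it is transient if and only if $\PP_x(S_1=\infty)>0$ for some $x$, and if and only if $\sum_n\beta_n<\infty$;
\item it is ergodic if and only if $\inf_n\beta_n>0$;
\item it is ergodic if $\sup_{|x|\leq R}\EE_xS_R<\infty$ for some $R>0$, and it is not ergodic if $\EE_xS_1=\infty$ for all $x\in\cB(1)$.
\end{enumerate}
\end{Prop}

\begin{proof}
By Proposition \ref{step}, $Y$ is Lebesgue-irreducible and aperiodic, and balls are small sets.

Suppose that $\PP_x(S_1=\infty)>0$ for some $x$. As $Y_1$ has a density, this also holds on a set of positive measure outside $\cB(1)$. Hence $\PP_x(S_1=\infty)$ is bounded below on $\cB(1)$, the number of visits to $\cB(1)$ has a finite mean, and $\sum\beta_n<\infty$. Whenever $X_t\in\cB(R)$, the second jump after $t$ takes place in $\cB(1)$ with a conditional probability that is bounded below. So $X$ eventually leaves each ball for good, and the process is transient.

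Otherwise $Y$ and $(X,V)$ are Harris recurrent, and $\sum\beta_n=\infty$. Since $\lambda$ is bounded above and below, $(X,V)$ has an invariant probability measure if and only if $Y$ has one (\cite{Cos}). In that case $(X,V)$ is ergodic by Theorem 6.1 of \cite{MT2}, because its time-one skeleton is irreducible. Indeed, for $t\geq|X_0|+5$, the paths with exactly two jumps, one in $[0,1]$ and one in $[t-1,t]$, show that the law of $(X_t,V_t)$ dominates a positive multiple of $\mu\otimes\mu$.

The rest follows from three standard facts on aperiodic Harris chains (\cite{MT}, Chapters 10, 13 and 18). The positive numbers $\beta_n$ converge to the invariant probability of $\cB(1)$ if there is an invariant probability measure, and to $0$ otherwise. Bounded mean return times to a small set yield an invariant probability measure. Finally, by Kac's formula, $\EE_xS_1$ is integrable over $\cB(1)$ under such a measure.
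\end{proof}

\section{Construction of the jump rate}\label{sec:constr}

\subsection{A polynomial flow that computes}

We adapt the two-register simulation of Branicky (\cite{Bra}) and of Gra\c ca, Campagnolo and Buescu (\cite{GCB}); see \cite{CMP} for a version on spheres. We give a proof because we need rational data and an output of size one.

\begin{Prop}\label{computer}
There exist
\begin{itemize}
\item a polynomial field $f$ on $\RR^{18}$, with rational coefficients, such that $y\cdot f(y)=0$;
\item a continuous function $\varphi:\RR^{18}\to[-1,1]$;
\item unit vectors $y_a$, $a\in[0,1]$, such that $(1+a^2)y_a$ is a polynomial in $a$ of degree at most $2$ with rational coefficients;
\item an algorithm $q\mapsto I_q$ producing subintervals of $(0,1)$ with distinct rational endpoints,
\end{itemize}
with the following property. Let $\dot\gamma_a=f(\gamma_a)$ and $\gamma_a(0)=y_a$. Say that a radius $r>\ee$ has \emph{type} $\sigma\in\{-1,1\}$ if
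\[\varphi(\gamma_a(\theta))=\sigma\quad\text{for all }\theta\in\big[\sqrt{\log r},\,\log r\big].\]
If $q$ computes $\omega\in\{-1,1\}^\NN$ and $a\in I_q$, then:
\begin{enumerate}
\item if $\omega_j=\sigma$ for all large $j$, all large radii have type $\sigma$;
\item there are $R_j\to\infty$ such that, for large $j$, all radii in $[R_j,\exp(R_j^2)]$ have type $\omega_j$.
\end{enumerate}
\end{Prop}

\begin{proof}
\emph{Step 1: a slow universal machine.} Identify programs with integers, and let $E$ be the fourth iterate of $t\mapsto2^t$. Take a counter machine whose states have a colour $\pm1$, which has a special counter $t$, and which on input $q$ does the following for $j=0,1,\ldots$. It computes $\omega_j$, adding $1$ to $t$ after each step of this computation. It then switches to the colour $\omega_j$, which it keeps until the next switch. Finally it replaces $t$ by $E(t)$, which takes between $E(t)-t$ and $CE(t)^2$ steps. If $t_j$ is the value of $t$ at switch number $j$, this switch occurs after at most $Ct_j^3$ steps.

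Minsky's coding by prime powers (\cite{Min}, Chapter 14) turns this into a two-counter machine started from the counters $(2^q,0)$, with an at most exponential slowdown. Its states inherit the colours. Let $m_j$ be the time of its switch number $j$. Then $m_j\leq\exp(C_qt_j^3)$ and $m_{j+1}\geq E(t_j)-t_j$, so that
\begin{equation}\label{slow}
m_{j+1}\geq\exp(\exp m_j)\quad\text{for large }j.
\end{equation}

Number the states of colour $-1$ by negative integers and the others by non-negative integers, the initial state being $0$. A configuration is a vector $n=(n_0,n_1,n_2)\in\ZZ^3$, made of the state and the two counters. Let $\Gamma(n)$ be the next configuration, and let $D$ bound $|n_0|$ and $|\Gamma(n)-n|_\infty$. Fix a power of two $M>4(D+2)$ and put $\kappa=2\pi/M$. By padding the program, we may assume that $M$ divides $2^q$.

\emph{Step 2: the equations.} Choose $G$ with $(D+1)\ee^{-2G}\leq1/100$. If $b\in\RR^3$ is within $1/4$ of a configuration in the sup norm, denote this configuration by $[b]$. Consider
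\begin{equation}\label{registers}
\frac{\dt b'}{\dt\theta}=G(\sin\theta)_+\big(\Gamma([b])-b'\big),\qquad\frac{\dt b}{\dt\theta}=G(\sin\theta)_-\big([b']-b\big).
\end{equation}
The domain is the set where $|b-b'|_\infty\leq D+1$, where $[b]$ is defined if $\sin\theta>0$, and where $[b']$ is defined if $\sin\theta<0$. Put $s(t)=\sech(\kappa t)+\ii\tanh(\kappa t)$. For a fixed offset $u\in[-1/8,1/8]$, define the unit vector
\[y=\tfrac13\Big(\ee^{\ii\theta},\ (\ee^{\ii\kappa b_k})_{k=0,1,2},\ (\ee^{\ii\kappa b'_k})_{k=0,1,2},\ s(b_1+u),\ s(b_2)\Big)\in\CC^9=\RR^{18}.\]

The right sides of \eqref{registers} are restrictions of continuous functions of $y$ on the unit sphere, which do not depend on $u$. Indeed, $\Gamma([b])-[b]$ depends only on the state and on which counters vanish. The state is read from $\ee^{\ii\kappa b_0}$. A counter is zero or positive according as the argument of $s$ is at most $3/8$ or at least $5/8$. These finitely many cases lie in disjoint compact sets of values of $y$. Moreover, the entries of $[b]-b'$ and $[b']-b$ are known modulo $M$ and have modulus less than $M/4$.

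By the Weierstrass theorem, we can change the right sides of \eqref{registers} by at most $1/100$ so that their products with $\kappa$ become polynomials in $y$ with rational coefficients. Since $s'=\ii\kappa(\operatorname{Re}s)s$, each complex coordinate of $y$ then solves $\dot y_k=\ii A_k(y)y_k$, where $A_k$ is a real polynomial with rational coefficients. This defines $f$, and $y\cdot f(y)=0$ on $\RR^{18}$.

Start from $\theta=0$ and $b=b'=(0,2^q,0)$, and put $a=\ee^{-\kappa(2^q+u)}$. The corresponding point is
\[y_a=\tfrac13\Big(1,1,1,1,1,1,1,\frac{2a+\ii(1-a^2)}{1+a^2},1\Big).\]
We use this formula for all $a\in[0,1]$. For $I_q$ we compute an interval with distinct rational endpoints inside $[\ee^{-\kappa(2^q+1/8)},\ee^{-\kappa(2^q-1/8)}]$.

\emph{Step 3: the simulation.} Suppose that $b$ and $b'$ are within $1/8$ of a configuration $n$ at time $2\pi m$. Over half a period, the change made to \eqref{registers} contributes at most $\pi/100<1/30$. In the first half period, $b$ therefore stays within $1/6$ of $n$. Meanwhile $b'$ stays within $1/6$ of the segment $[n,\Gamma(n)]$ and ends within $1/100+1/30<1/16$ of $\Gamma(n)$. In the second half period, $b'$ stays within $1/8$ of $\Gamma(n)$, and $b$ moves as $b'$ did before. By induction, the solution remains in the domain and performs one step of the machine per period.

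Take for $\varphi$ a continuous function of the coordinate $\ee^{\ii\kappa b_0}/3$, equal to $1$ for $b_0\in[-1/4,D+1/4]$ and to $-1$ for $b_0\in[-D-1/4,-3/4]$. Then $\varphi(\gamma_a)=\sigma$ throughout every step between two states of colour $\sigma$. The first assertion follows. The second follows from \eqref{slow}, with $R_j=\exp(4\pi^2m_j^2)$.
\end{proof}

If $d>27$, we append zero coordinates to $f$ and $y_a$, so that from now on $y\in\RR^{d-9}$. Let $L\geq1$ be an integer Lipschitz constant of $f$ on $\{|y|\leq2\}$.

\subsection{A heteroclinic clock}

Let $K_1\geq1$ be an integer, to be chosen in Section \ref{sec:main}, and put
\[K=10^5K_1^2,\qquad\varepsilon=\frac1{500LK_1}.\]
For $z\in\CC^4\setminus\{0\}$, with indices modulo $4$, set
\[w_j=\frac{|z_j|^2}{|z|^2},\quad\rho_j=w_{j-1}-3w_{j+1}-3w_{j+2},\quad\bar\rho=\sum_jw_j\rho_j,\quad h=w_1w_3+w_2w_4.\]
We define a field $F$ in the variable $p=(z,y)$ by
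\begin{equation}\label{F}
\dot z_j=(\ii+\rho_j-\bar\rho)z_j,\qquad\dot y=\varepsilon w_3f(y)-w_1(y-y_a).
\end{equation}
The first equation is a cyclic competition system of May--Leonard type (\cite{ML}). The rotation only serves to keep $F$ away from zero. The second equation resets the computation when $w_1$ is large and runs it when $w_3$ is large. We work in the compact sets
\[\cT_s=\{p:N(p)\leq s\},\quad s\leq0.4,\qquad\text{where }N(p)=\max\big\{\big||z|-1\big|,\ |y|-1,\ 10h\big\}.\]

\begin{Prop}\label{clock}
Let $\ell=\log r$ be large enough and $T\leq K\ell+1$. Let $p:[0,T]\to\cT_{0.4}$ be a Lipschitz path with $|\dot p-F(p)|\leq\ee^{-\ell/4}$ almost everywhere.
\begin{enumerate}
\item For all $t\leq T$, we have $N(p(t))\leq N(p(0))+\ee^{-\ell/5}$.
\item Suppose that $T\geq K\ell$, that $r$ has type $\sigma$, and that no $w_j$ stays in $[0.9,1]$ during a time interval of length $K_1\ell$. Then
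\[\sigma\int_0^Tw_3\,\varphi(y)\,\dt t\geq80\ell.\]
\end{enumerate}
\end{Prop}

\begin{proof}
All error terms refer to $\ell\to\infty$ and are uniform in the path. We have
\begin{equation}\label{wdot}
\dot w_j=2(\rho_j-\bar\rho)w_j+O(\ee^{-\ell/4}),\qquad\bar\rho=-2(w_1+w_3)(w_2+w_4)-6h\in\big[-\tfrac12-6h,0\big].
\end{equation}
Since $\rho_j+\rho_{j+2}\leq-2$ and $h\leq1/24$, it follows that $\dot h\leq-h+O(\ee^{-\ell/4})$. The field $F$ preserves $|z|$, and it does not increase $|y|$ when $|y|\geq1$. This proves the first assertion. It also shows that $h\leq\ee^{-\ell/5}$ on $[\ell,T]$, the interval on which we now work.

\emph{Step 1: the order of the phases.} Say that $j$ \emph{leads} if $w_j$ is maximal. In that case $w_{j+2}\leq4h$ and $\min(w_{j-1},w_{j+1})\leq\sqrt h$, so $w_j\geq1/2-o(1)$. If $w_j,w_{j+1}\geq1/40$, the other two weights are at most $40h$, and
\begin{equation}\label{ratio}
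\frac{\dt}{\dt t}\log\frac{w_{j+1}}{w_j}=2(w_j+3w_{j+1})+o(1)\geq1.
\end{equation}
The lead can thus only pass from $j$ to $j+1$. We call \emph{phase $j$} a maximal interval on which $j$ leads. A phase is \emph{complete} if it begins and ends with a change of leader.

\emph{Step 2: their lengths.} Suppose that $j$ leads and $w_j<0.9$. Then one of the two neighbouring weights is at least $0.09$. If it is $w_{j+1}$, then by \eqref{ratio} the phase ends within a time $\log10<3$. If it is $w_{j-1}$, the same argument backwards shows that the phase began less than $3$ time units earlier. Every phase therefore lasts at most $K_1\ell+6\leq2K_1\ell$.

By \eqref{wdot} we also have
\begin{equation}\label{updown}
\dot w_j\leq4w_j+O(\ee^{-\ell/4})\ \text{ always},\qquad\dot w_j\leq-w_j+O(\ee^{-\ell/4})\ \text{ in phase }j+1.
\end{equation}
In a complete phase $j$, the weight $w_{j+1}$ goes from at most $4\ee^{-\ell/5}$ to at least $1/4$. Such a phase thus lasts at least $\ell/21$.

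\emph{Step 3: one cycle.} A \emph{cycle} consists of four consecutive complete phases $1,2,3,4$. Write $[s_j,s_{j+1}]$ for its phase $j$, and put $s_*=s_2+\ell/40<s_3$. By \eqref{updown} and the bound on $h$,
\[w_3=O(\ee^{-\ell/10})\text{ on }[s_1,s_*],\qquad w_1=O(\ee^{-\ell/40})\text{ on }[s_*,s_4],\qquad\int_{s_4}^{s_5}w_3\,\dt t\leq2.\]
Since $\int_{s_1}^{s_2}w_1\,\dt t\geq\ell/84$, the first bound and \eqref{F} give $|y(s_*)-y_a|\leq\ee^{-\ell/100}$.

Put $\theta(t)=\varepsilon\int_{s_*}^tw_3$. The second bound and Gronwall's lemma give, on $[s_*,s_4]$,
\[|y(t)-\gamma_a(\theta(t))|\leq2\ee^{-\ell/100}\ee^{4\varepsilon LK_1\ell}=o(1).\]
Moreover $\varepsilon\ell/84\leq\theta(s_4)\leq\ell$. As $r$ has type $\sigma$, we obtain
\[\sigma\int_{s_1}^{s_5}w_3\varphi(y)\,\dt t\geq\frac{\theta(s_4)-2\sqrt\ell}{\varepsilon}-o(\ell)\geq\frac{\ell}{100}.\]

\emph{Step 4: summation.} The cycles cover $[0,T]$ except for $[0,\ell]$ and at most eight phases, that is, except for a set of length at most $17K_1\ell$. Each cycle lasts at most $8K_1\ell$, so there are at least $10^4K_1$ of them. The quantity to be estimated is at least $100K_1\ell-17K_1\ell\geq80\ell$.
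\end{proof}

\subsection{The polynomial fields}

Write $x=(x_0,Z,W)\in\RR\times\CC^4\times\RR^{d-9}$ and $p(x)=(Z,W)/x_0$. We regard $w_j$, $y$ and $N$ as functions of $x$, and we put
\[\cC_s=\{x:x_0\neq0,\ p(x)\in\cT_s\}.\]
On $\cC_{0.4}$, let
\[U(x)=\big(0,\,x_0F(p(x))\big),\qquad U^\perp(x)=U(x)-\frac{x\cdot U(x)}{|x|^2}\,x.\]
Let $H(x)=|x|^2|Z|^4x_0^{2k}$, with $2k\geq\deg f$. Then $HU^\perp$ extends to a homogeneous polynomial field on $\RR^d$, orthogonal to $x$. Let $c_H>0$ be the minimum of $H$ on the unit vectors of $\cC_{0.3}$.

Take a continuous $\zeta:\RR\to[0,1]$, equal to $0$ on $(-\infty,0.1]$ and to $1$ on $[0.2,\infty)$. Define
\[g_0=\big(1-\zeta(N)\big)w_3\varphi(y)-\zeta(N)\ \text{ on }\cC_{0.3},\qquad g_0=-1\ \text{ elsewhere}.\]
This function is continuous and even on the unit sphere. Choose an even polynomial $\tilde g$, with rational coefficients, such that
\[\big|\tilde g-\max(H,c_H)\,g_0\big|\leq c_H/K\quad\text{on the unit sphere}.\]
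Multiplying $H$ and the terms of $\tilde g$ by powers of $|x|^2$, we may assume that $H$ and $\tilde g$ are homogeneous of the same degree. For a rational $\eta\in(0,1/100]$, to be chosen below, we set
\begin{equation}\label{Pa}
P_a(x)=-(1+a^2)\big(H(x)U^\perp(x)+\eta\,\tilde g(x)\,x\big).
\end{equation}
The field $U$ depends on $a$ only through $y_a$, and affinely. So $P_a$ has the form stated in Theorem \ref{main}.

Outside $\cC_{0.2}$, we have $\tilde g\leq-c_H/2$ on the unit sphere. Hence, for some $c>0$,
\begin{equation}\label{outside}
x\cdot e(x)\geq c|x|\qquad\text{for }x\notin\cC_{0.2}.
\end{equation}
On $\cC_{0.3}$, the field $-P_a$ is a positive multiple of $B=U^\perp+\eta gx$, where $g=\tilde g/H$. There we have
\begin{equation}\label{lift}
\mathrm Dp(x)B(x)=F(p(x)),\qquad\nabla\log|x|\cdot B(x)=\eta g(x),
\end{equation}
and
\begin{equation}\label{g}
|g|\leq2\ \text{ and }\ g\leq w_3\varphi(y)+\frac1K\ \text{ on }\cC_{0.3},\qquad g\geq w_3\varphi(y)-\frac1K\ \text{ on }\cC_{0.1}.
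\end{equation}
Since $|F|\geq|z|\geq0.7$ on $\cT_{0.3}$, the field $B$ does not vanish. Thus $P_a$ is admissible.

Put $\delta(x)=c_0/|B(x)|$. This is the amount of time of the flow \eqref{F} that corresponds to one jump. By Proposition \ref{step} and \eqref{lift}, we have on $\cC_{0.3}$
\begin{equation}\label{delta}
\EE_x\xi=\delta(x)B(x)+O(1/|x|),\qquad C_2^{-1}\leq\delta(x)|x|\leq C_2.
\end{equation}
As $\varepsilon\leq1$ and $|\eta g|\leq1$, the constant $C_2$ depends only on $d$, $\psi$ and $f$.

\section{Main result}\label{sec:main}

In this section, numbered constants depend only on $d$, $\psi$ and $f$. The other constants, and the meaning of ``large'', may depend on the whole field $P_a$.

\subsection{A Lyapunov function near the saddles}

We first show that the noise drives the chain away from each saddle, at a rate that does not depend on $K_1$ or $\eta$. Given a large $r$, put $\hat\xi=\xi\mathbf 1_{|\xi|\leq r^{1/8}}$ and
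\[\mathcal D_r=\{x\in\cC_{0.3}:r^{0.99}\leq|x|\leq r^{1.01}\}.\]
Since $\xi$ has exponential tails, \eqref{delta} also holds for $\hat\xi$ on $\mathcal D_r$.

\begin{Prop}\label{saddle}
There are $A\geq1$, $c_4>0$ and $\eta_0>0$, depending only on $d$, $\psi$ and $f$, with the following property. Let $\Phi_j(x)=A|x|+|Z_{j+1}|^2$. If $\eta\leq\eta_0$ and $r$ is large, then for all $x\in\mathcal D_r$ with $w_j\geq0.89$,
\[\EE_x\Big[\frac1{\Phi_j(x+\hat\xi)}\Big]\leq\frac{\ee^{-c_4\delta(x)}}{\Phi_j(x)}.\]
\end{Prop}

\begin{proof}
Write $Z'=Z_{j+1}$, $\delta=\delta(x)$, $\Phi=\Phi_j(x)$ and $\Delta=\Phi_j(x+\hat\xi)-\Phi$. The $Z'$-component of $B$ is
\[\Big(\ii+\rho_{j+1}-\bar\rho-\frac{x\cdot U}{|x|^2}+\eta g\Big)Z'.\]
Here $\rho_{j+1}\geq0.56$, $\bar\rho\leq0$ and $x\cdot U=x_0^2w_1\,y\cdot(y_a-y)\leq|x|^2/4$. So the real part of the factor is at least $1/4$.

By the lower bound on the density of $\xi$, the $Z'$-component of $\hat\xi$ has a second moment at least $c_3>0$. Using \eqref{delta} and the convexity of the norm, we get
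\[\EE_x\Delta\geq-2A\eta C_2+\frac\delta2|Z'|^2+c_3-C\,\frac{A+|Z'|}{|x|}\geq\frac\delta3|Z'|^2+\frac{c_3}2,\]
provided that $\eta\leq c_3/(8AC_2)$ and $r$ is large. Also $|\Delta|\leq(A+2|Z'|)|\hat\xi|+|\hat\xi|^2$. This gives $\EE_x\Delta^2\leq C_3(|Z'|^2+A^2)$, and $|\Delta|\leq\Phi/2$ for large $r$.

Take $A=\max(1,24C_2C_3)$. Since $\Phi\geq A|x|$, we have $2\EE_x\Delta^2/\Phi\leq\delta|Z'|^2/12+o(1)$. Therefore
\[\EE_x\Big[\frac\Phi{\Phi+\Delta}\Big]\leq1-\frac{\EE_x\Delta}\Phi+\frac{2\EE_x\Delta^2}{\Phi^2}\leq1-\frac{\delta|Z'|^2+c_3}{4\Phi}\leq1-c_4\delta,\]
with $c_4=\frac14\min\big(1,c_3/(AC_2)\big)$.
\end{proof}

We now fix $K_1=\lceil5/c_4\rceil$, and then a rational $\eta>0$ with $\eta\leq\min(\eta_0,1/(400K))$. This completes the definition of the family $P_a$.

\subsection{The radial motion}

\begin{Prop}\label{window}
Let $x\in\cC_{0.2}$, and suppose that $r=|x|$ is large and has type $\sigma$. If $\sigma=1$, suppose also that $x\in\cC_{0.05}$. There is a stopping time $\nu$, with $1\leq\nu\leq r^{1.02}$ and $Y_k\in\mathcal D_r$ for $k<\nu$, such that with $\PP_x$-probability at least $1-r^{-1/4}$,
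\[Y_\nu\in\mathcal D_r,\qquad N(Y_\nu)\leq N(x)+2r^{-1/5},\qquad\sigma\log\frac{|Y_\nu|}r\geq\eta\log r.\]
\end{Prop}

\begin{proof}
Put $\ell=\log r$ and $t_k=\sum_{i<k}\delta(Y_i)$. Let $\nu$ be the first $k$ such that $t_k\geq K\ell$ or $Y_k\notin\mathcal D_r$. By \eqref{delta}, $\nu\leq r^{1.02}$ and $t_\nu\leq K\ell+1$. We may replace all increments by their truncations, since this changes the path up to $\nu$ with probability at most $r^{1.02}\exp(-\lambda_{\min}r^{1/8})$.

\emph{Step 1: the noise is small.} Let $\Psi(x)=(p(x),\log|x|)$ and $J(x)=(F(p(x)),\eta g(x))$. For $k<\nu$, Taylor's formula, \eqref{lift} and \eqref{delta} show that $\Psi(Y_{k+1})-\Psi(Y_k)$ has conditional mean $\delta(Y_k)J(Y_k)+O(|Y_k|^{-2})$ and conditional second moment $O(|Y_k|^{-2})$. Moreover,
\[\sum_{k<\nu}|Y_k|^{-2}\leq C_2r^{-0.99}t_\nu\leq C\ell r^{-0.99}.\]
By Doob's inequality, outside an event of probability $C\ell r^{2/3-0.99}\leq r^{-0.3}$,
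\begin{equation}\label{lln}
\max_{k\leq\nu}\Big|\Psi(Y_k)-\Psi(x)-\sum_{i<k}\delta(Y_i)J(Y_i)\Big|\leq r^{-1/3}.
\end{equation}

\emph{Step 2: the chain does not linger at a saddle.} Fix $j$ and $k_0$. By Proposition \ref{saddle}, the sequence $\ee^{c_4(t_k-t_{k_0})}/\Phi_j(Y_k)$, $k\geq k_0$, is a supermartingale as long as $k<\nu$ and $w_j(Y_k)\geq0.89$. The ratio of two values of $\Phi_j$ on $\mathcal D_r$ is at most $r^2$. Consider the event that there is $k_1<\nu$ with
\begin{equation}\label{linger}
t_{k_1}-t_{k_0}\geq K_1\ell-1\qquad\text{and}\qquad w_j(Y_k)\geq0.89\ \text{ for }k_0\leq k\leq k_1.
\end{equation}
By the maximal inequality, its probability is at most $r^2\ee^{-c_4(K_1\ell-1)}\leq Cr^{-3}$. Hence, outside an event of probability $r^{-1}$, \eqref{linger} holds for no $j$, $k_0$ and $k_1$.

\emph{Step 3: conclusion.} We work outside these exceptional events. Define the continuous path $\bar p$ on $[0,t_\nu]$ by $\bar p(0)=p(x)$ and $\dot{\bar p}=F(p(Y_k))$ on $(t_k,t_{k+1})$. By \eqref{lln}, $|\bar p(t)-p(Y_k)|\leq2r^{-1/3}$ on $[t_k,t_{k+1}]$. Thus $\bar p$ takes its values in $\cT_{0.4}$, and $|\dot{\bar p}-F(\bar p)|\leq r^{-1/4}$. The first part of Proposition \ref{clock} and \eqref{lln} give
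\[N(Y_k)\leq N(x)+2r^{-1/5}\qquad\text{for }k\leq\nu.\]
By \eqref{lln} and \eqref{g}, we also have $|\log(|Y_\nu|/r)|\leq2\eta t_\nu+1<\ell/100$. Hence $Y_\nu\in\mathcal D_r$, and so $t_\nu\geq K\ell$.

Since \eqref{linger} never holds, the second part of Proposition \ref{clock} applies to $\bar p$. If $\sigma=1$, all the $Y_k$, $k\leq\nu$, lie in $\cC_{0.1}$. For both signs, \eqref{g} and the uniform continuity of $w_3\varphi(y)$ on $\cT_{0.4}$ then give
\[\sigma\sum_{k<\nu}\delta(Y_k)g(Y_k)\geq80\ell-\frac{t_\nu}K-o(\ell)\geq2\ell.\]
The last coordinate of \eqref{lln} ends the proof.
\end{proof}

We deduce one statement for each type. The first is a state-dependent drift condition in the sense of Malyshev and Menshikov (see \cite{FMM}).

\begin{Prop}\label{down}
If $|x|$ is large and has type $-1$, there is a stopping time $\nu\geq1$ such that
\[\EE_x\big[|Y_\nu|^2+\nu\big]\leq|x|^2.\]
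\end{Prop}

\begin{proof}
Let $r=|x|$. If $x\notin\cC_{0.2}$, take $\nu=1$. By \eqref{outside} and Proposition \ref{step}, we have $\EE_x|Y_1|^2\leq r^2-2c_0cr+C$, which is enough.

If $x\in\cC_{0.2}$, take $\nu$ from Proposition \ref{window}. On its exceptional event we use $|Y_\nu|\leq r^{1.01}+|Y_\nu-Y_{\nu-1}|$. Since $\nu\leq r^{1.02}$, we have $\EE_x|Y_\nu-Y_{\nu-1}|^2\leq Cr^{1.02}$. So
\[\EE_x\big[|Y_\nu|^2+\nu\big]\leq r^{2-2\eta}+2r^{2.02-1/4}+Cr^{1.02}\leq r^2.\qedhere\]
\end{proof}

\begin{Prop}\label{up}
Let $R$ be large and $3R\leq R'\leq\infty$. Suppose that all finite radii in $[R,R']$ have type $1$, and let $x\in\cB(1)$. With $\PP_x$-probability at least $\ee^{-3C_1R}$, the chain leaves $\cB(R')$ before time $S_1$ if $R'<\infty$, and $S_1=\infty$ if $R'=\infty$.
\end{Prop}

\begin{proof}
Fix a unit vector $x_*$ with $N(x_*)=0$. By Proposition \ref{step}, $Y_1$ is within distance $1$ of $2Rx_*$ with probability at least $2\ee^{-3C_1R}$. In that case $N(Y_1)\leq1/40$.

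We then apply Proposition \ref{window} repeatedly, as long as the radius is at most $R'$. While its conclusion holds, the successive radii satisfy $r_{m+1}\geq r_m^{1+\eta}\geq2r_m$, and the chain avoids $\cB(1)$. The total increase of $N$ is at most $2\sum_m(2^mR)^{-1/5}\leq1/40$, so every new starting point lies in $\cC_{0.05}$. The total probability of failure is at most $\sum_m(2^mR)^{-1/4}\leq1/2$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $q$ compute $\omega$ and let $a\in I_q$. We prove here the three numbered assertions.

\emph{First case: $\omega$ is eventually $-1$.} By Proposition \ref{computer}, Proposition \ref{down} applies at every point outside some ball $\cB(R)$. Iterating it with the strong Markov property gives $\EE_xS_R\leq|x|^2$ for $|x|>R$. For $|x|\leq R$ we deduce $\EE_xS_R\leq1+\EE_x|Y_1|^2\leq C$. The process is ergodic by Proposition \ref{class}.

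\emph{Second case: $\omega$ is eventually $1$.} Proposition \ref{up} applies with $R'=\infty$. So $\PP_0(S_1=\infty)>0$, and the process is transient.

\emph{Third case: both signs occur infinitely often.} For each sign $\sigma$, there are arbitrarily large $R$ such that all radii in $[R,R']$ have type $\sigma$, where $R'=\exp(R^2)$.

Take first $\sigma=-1$. A \emph{trial} starts from a point of $\cB(R)$ with one step of the chain. It then runs through successive stopping times of Proposition \ref{down}, as long as the position at these times lies in $\cB(R')\setminus\cB(R)$. By that proposition, the trial ends almost surely, at a point whose squared norm has mean at most $CR^2$. It therefore ends outside $\cB(R')$ with probability at most $CR^2/R'^2$. If it ends in $\cB(R)$, we start a new trial.

The first step of each trial lands in $\cB(1)$ with probability at least $\ee^{-2C_1R}$. The mean number of trials begun before time $S_1$ is thus at most $\ee^{2C_1R}$. On $\{S_1=\infty\}$, one of them must almost surely end outside $\cB(R')$. Hence, for $|x|\leq R$,
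\[\PP_x(S_1=\infty)\leq CR^2\exp(2C_1R-2R^2).\]
Letting $R\to\infty$, we see that this probability vanishes for every $x$. The process is not transient.

Take now $\sigma=1$ and $x\in\cB(1)$. On the event of Proposition \ref{up}, the path of the chain up to time $S_1$ has length at least $R'-1$. Each step has a conditional mean length at most $1/\lambda_{\min}$, so
\[\EE_xS_1\geq\lambda_{\min}\big(\exp(R^2)-1\big)\ee^{-3C_1R}.\]
Letting $R\to\infty$ gives $\EE_xS_1=\infty$. By Proposition \ref{class}, the process is not ergodic, and it is therefore null recurrent.\qed

\subsection{Proof of Corollary \ref{coro}}

The set of programs that enumerate a finite set is $\Sigma^0_2$-complete (\cite{Soa}). Given a program, put $\omega_j=1$ if it enumerates a new element at step $j$, and $\omega_j=-1$ otherwise. From the program we can compute a program $q$ for $\omega$, and then a rational $a\in I_q$. By Theorem \ref{main}, $a\in\mathsf E$ if and only if the enumerated set is finite. With the sequence $-\omega$, we get $a\in\mathsf T$ if and only if it is finite. With the sequence $(\omega_0,-1,\omega_1,-1,\ldots)$, we get $a\in\mathsf N$ if and only if it is infinite. This proves the hardness statements.

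A set with a complete checkable criterion is recursively enumerable. Such a set and its complement are decidable with an oracle for the halting problem, whereas no $\Sigma^0_2$-hard or $\Pi_2^0$-hard set is. The first part follows.

Now let $\psi=1+\chi\sgn$, with $\chi$ and $a$ rational. Then $\lambda(x,v)$ and $\int_0^t\lambda(x+sv,v)\,\dt s$ are semi-algebraic functions, with rational defining formulas that can be computed from $a$. The number $\beta_n$ is the integral of the joint density of $n$ velocities and $n$ run times over a semi-algebraic set. By truncating the run times and discretizing the exponent in this density, we approximate $\beta_n$ to any prescribed accuracy by a finite combination of volumes of bounded semi-algebraic sets. These volumes can be computed with grids and Tarski's algorithm. So $\beta_n$ is computable, uniformly in $n$ and $a$.

By Proposition \ref{class},
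\[a\in\mathsf E\iff\exists m\geq1\ \forall n:\ \beta_n\geq\frac1m,\qquad a\in\mathsf T\iff\exists m\ \forall n:\ \sum_{k\leq n}\beta_k\leq m.\]
A non-strict inequality between computable reals needs only one more universal quantifier. Hence $\mathsf E$ and $\mathsf T$ are $\Sigma^0_2$, and $\mathsf N$, the complement of their union, is $\Pi_2^0$.\qed

\section{Comparison with the averaged equation}\label{sec:comp}

By Proposition \ref{step}, the mean motion far from the origin follows the orbits of $\dot x=-P_a(x)$. We now show that this equation is unstable for all $a$, which is the last assertion of Theorem \ref{main}.

Let $q$ compute the constant sequence $1$, and let $a'\in I_q$. For any $a\in[0,1]$, start the equation $\dot x=B(x)$ at a point with $z=(0,0,1,0)$ and $y=y_{a'}$. By \eqref{F} and \eqref{lift}, we have $w_3=1$, $N=0$ and $y(t)=\gamma_{a'}(\varepsilon t)$ at all times. By Proposition \ref{computer} and \eqref{g}, $g\geq1-1/K$ for large $t$, so $|x(t)|\to\infty$. This curve is also an orbit of $-P_a$. By homogeneity, unbounded orbits start arbitrarily close to the origin, which is therefore unstable.\qed

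\medskip
It is known that a stable process may have an unstable fluid model; see \cite{Bram} for a queueing network. In our family, the deterministic motion can stay at the third saddle forever, where it never reads the parameter $a$. The random motion leaves this saddle after a time of order $\log r$ and restarts the computation from $y_a$. This is why the stability problems of \cite{Kor,SLL} have a trivial answer on the family $P_a$, while the ergodicity of the process has no complete checkable criterion.

\begin{thebibliography}{99}

\bibitem{AE} A.~A. Ahmadi and B.~El Khadir. On algebraic proofs of stability for homogeneous vector fields. \emph{IEEE Trans. Automat. Control}, 65:325--332, 2020.

\bibitem{Bak} Y.~Bakhtin. Noisy heteroclinic networks. \emph{Probab. Theory Related Fields}, 150:1--42, 2011.

\bibitem{BRZ} J.~Bierkens, G.~Roberts, and P.-A. Zitt. Ergodicity of the zigzag process. \emph{Ann. Appl. Probab.}, 29:2266--2301, 2019.

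\bibitem{Bram} M.~Bramson. A stable queueing network with unstable fluid model. \emph{Ann. Appl. Probab.}, 9:818--853, 1999.

\bibitem{Bra} M.~S. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. \emph{Theoret. Comput. Sci.}, 138:67--100, 1995.

\bibitem{BGR} M.~Braverman, A.~Grigo, and C.~Rojas. Noise vs computational intractability in dynamics. In \emph{Innovations in Theoretical Computer Science}, 2012.

\bibitem{CRS} V.~Calvez, G.~Raoul, and C.~Schmeiser. Confinement by biased velocity jumps: aggregation of \emph{Escherichia coli}. \emph{Kinet. Relat. Models}, 8:651--666, 2015.

\bibitem{CMP} R.~Cardona, E.~Miranda, and D.~Peralta-Salas. Turing universality of the incompressible Euler equations and a conjecture of Moore. \emph{Int. Math. Res. Not.}, 2022.

\bibitem{Cos} O.~L.~V. Costa. Stationary distributions for piecewise-deterministic Markov processes. \emph{J. Appl. Probab.}, 27:60--73, 1990.

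\bibitem{Dav} M.~H.~A. Davis. Piecewise-deterministic Markov processes: a general class of non-diffusion stochastic models. \emph{J. Roy. Statist. Soc. Ser. B}, 46:353--388, 1984.

\bibitem{DGM} A.~Durmus, A.~Guillin, and P.~Monmarch\'e. Geometric ergodicity of the Bouncy Particle Sampler. \emph{Ann. Appl. Probab.}, 30:2069--2098, 2020.

\bibitem{EY1} J.~Evans and H.~Yolda\c s. On the asymptotic behaviour of a run and tumble equation for bacterial chemotaxis. arXiv:2103.16524.

\bibitem{EY2} J.~Evans and H.~Yolda\c s. Trend to equilibrium for run and tumble equations with non-uniform tumbling kernels. arXiv:2307.03469.

\bibitem{FMM} G.~Fayolle, V.~A. Malyshev, and M.~V. Menshikov. \emph{Topics in the Constructive Theory of Countable Markov Chains}. Cambridge University Press, 1995.

\bibitem{Fet} N.~F\'etique. Long-time behaviour of generalized Zig-Zag process. arXiv:1710.01087.

\bibitem{FGM12} J.~Fontbona, H.~Gu\'erin, and F.~Malrieu. Quantitative estimates for the long-time behavior of an ergodic variant of the telegraph process. \emph{Adv. in Appl. Probab.}, 44:977--994, 2012.

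\bibitem{FGM16} J.~Fontbona, H.~Gu\'erin, and F.~Malrieu. Long time behavior of telegraph processes under convex potentials. \emph{Stochastic Process. Appl.}, 126:3077--3101, 2016.

\bibitem{Gam02} D.~Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. \emph{Math. Oper. Res.}, 27:272--293, 2002.

\bibitem{Gam07} D.~Gamarnik. Computing stationary probability distributions and large deviation rates for constrained random walks. The undecidability results. arXiv:math/0204268.

\bibitem{GCB} D.~S. Gra\c ca, M.~L. Campagnolo, and J.~Buescu. Computability with polynomial differential equations. \emph{Adv. in Appl. Math.}, 40:330--349, 2008.

\bibitem{Kif} Y.~Kifer. The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. \emph{Israel J. Math.}, 40:74--96, 1981.

\bibitem{Kor} M.~Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058.

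\bibitem{ML} R.~M. May and W.~J. Leonard. Nonlinear aspects of competition between three species. \emph{SIAM J. Appl. Math.}, 29:243--253, 1975.

\bibitem{MT} S.~P. Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Springer, 1993.

\bibitem{MT2} S.~P. Meyn and R.~L. Tweedie. Stability of Markovian processes II: continuous-time processes and sampled chains. \emph{Adv. in Appl. Probab.}, 25:487--517, 1993.

\bibitem{Min} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{MW} S.~Mischler and Q.~Weng. On a linear runs and tumbles equation. \emph{Kinet. Relat. Models}, 10:799--822, 2017.

\bibitem{SLL} I.~O. Shevchenko, J.~Liu, and X.~Liu. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434.

\bibitem{Soa} R.~I. Soare. \emph{Recursively Enumerable Sets and Degrees}. Springer, 1987.

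\bibitem{SH} E.~Stone and P.~Holmes. Random perturbations of heteroclinic attractors. \emph{SIAM J. Appl. Math.}, 50:726--743, 1990.

\end{thebibliography}
\end{document}
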